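# Existence and nonexistence of optimal phase-field designs with a two-sided $p$-norm stress penalty in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the phase-field model for graded structures of Auricchio, Bonetti, Carraturo, Hömberg, Reali and Rocca in a smooth three-dimensional body. The base material is isotropic, the interface has thickness $\gamma\le1$, and the void has stiffness of order $\gamma^2$. The cost contains the penalty $|\sigma_{PN}-1|^2$ proposed by these authors, where $\sigma_{PN}$ is the normalized $L^p$ norm of the von Mises stress. For $2\le p\le2+c\gamma$ optimal designs exist. For $p\ge2+C\gamma$, with a nonzero traction and no volume force, the penalty is infinite on a dense $G_\delta$ set of admissible designs. Suppose in addition that the traction is uniformly small and that the homogeneous body has $W^{1,q}$ regularity for some $q\ge p$, $q>3$, as a shell clamped on one face does. Then the infimum is finite but not attained, and the peak stress diverges along every minimizing sequence.

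**AMS (MOS) subject classification:** 74P05, 49J45, 35B65, 74B05.

## 1 Introduction

Additive manufacturing allows the stiffness of a component to vary from point to point, and topology optimization is used to decide how it should vary. A useful design must also keep the stress below the yield value. Since a pointwise bound is hard to handle, it is usually replaced by a condition on an $L^p$ norm, and $p=8$ is a common choice [14].

The phase-field approach to structural optimization has been analysed in [5, 6], with local stress constraints in [7], and for elastoplasticity in [2]. Auricchio et al. [4] added a second phase variable, describing the grading, and a stress term $\int_\Omega F(\sigma)$. They prove existence of minimizers and state first order optimality conditions for convex $F\in C^1$. The penalty that they propose for applications, however, is $|\sigma_{PN}-1|^2$, where $\sigma_{PN}$ is the $L^p$ norm of the equivalent stress divided by the yield stress. It is neither local nor convex, so their theorems do not cover it.

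We ask for which $p$ those theorems extend to this penalty in three dimensions, for the stiffness interpolation of [4] with an isotropic base material. The answer has two parts. First, existence extends to $2\le p\le2+c\gamma$, and so do the optimality conditions at minimizers with $\sigma_{PN}\ne0$. Second, and this is the main contribution, that range is optimal up to the constant. For $p\ge2+C\gamma$, a smooth shell clamped on one face and loaded only by a sufficiently small nonzero traction has no optimal design.

The reason is that the penalty rewards an increase of the stress whenever $\sigma_{PN}<1$. We construct smooth inclusions, arbitrarily small in $H^1$, which make $\sigma_{PN}$ as large as we please.

Higher integrability with some exponent $p>2$ goes back to Meyers [17]; for elasticity see [12] and the recent paper [16]. The gain of order $(\text{contrast})^{-1/2}$ in our positive result comes from a known device, the reduction to a Beltrami-type equation (cf. [10, 13]), and we claim no novelty for it. For planar conductivity the exact exponent is known, also for isotropic coefficients [3, 15]. The extremal coefficients there are not in $H^1$, so they have infinite phase-field energy.

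Our construction starts from the radial example of De Giorgi [9], which Nečas and Štípl [20] adapted to anisotropic elasticity. The idea of producing extreme anisotropy from stiff and soft isotropic phases is due to Milton and Cherkaev [18]; see also [8]. What we add is a realization by a single scalar modulus that has the optimal order in the contrast, is small in $H^1$, and is excited by any nonzero ambient strain. To our knowledge, the resulting nonexistence theorem is new.

Section 2 recalls the model. Section 3 states the results and proves the positive one. Section 4 constructs the stress concentrator, Section 5 deduces nonexistence, and Section 6 contains concluding comments.

## 2 The problem

Let $\Omega\subset\mathbb R^3$ be a bounded connected open set with smooth boundary. The body is clamped on a closed set $\Gamma_D\subset\partial\Omega$ of positive area, with smooth and possibly empty relative boundary. Put $\Gamma_g=\partial\Omega\setminus\Gamma_D$. We write $W^{1,q}_D$ for the closure in $W^{1,q}(\Omega;\mathbb R^3)$ of the smooth fields vanishing near $\Gamma_D$, and set $W_D^{-1,q}=(W_D^{1,q'})^*$ and $H^1_D=W^{1,2}_D$.

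A design is a pair $z=(\varphi,\chi)$ with values in the triangle $\mathcal T=\{0\le\chi\le\varphi\le1\}$. Given a void region $\Omega_0$ and a solid region $\Omega_1$, let
$$
\mathcal C=\{z\in H^1(\Omega;\mathcal T):\ \varphi=0\text{ on }\Omega_0,\ \varphi=1\text{ on }\Omega_1\},\qquad
\mathcal C_{ad}=\Big\{z\in\mathcal C:\int_\Omega\varphi=m|\Omega|\Big\}.
$$
Both sets are closed and convex, and carry the $H^1$ metric. We call $\int_\Omega\varphi$ the volume of $z$, and we call $z$ continuous if $z\in C(\overline\Omega;\mathcal T)$.

As in [4], the elasticity tensor is $a(z)\mathbb C$, where
$$
a(z)=\Big(\chi+\frac{1-\chi}{\beta}\Big)\big(\varphi^3+\gamma^2(1-\varphi)^3\big).\tag{2.1}
$$
We take $\mathbb CE=2\mu E+\lambda(\operatorname{tr}E)I$. For a bounded function $b$, put
$$
\langle A_bu,v\rangle=\int_\Omega b\,\mathbb C\varepsilon(u):\varepsilon(v),
$$
where $\varepsilon(u)$ is the symmetric gradient. The displacement $u_z\in H^1_D$ and the stress $\sigma_z$ are defined by
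$$
\langle A_{a(z)}u_z,v\rangle=\int_\Omega\varphi f\cdot v+\int_{\Gamma_g}g\cdot v\quad\forall v\in H_D^1,\qquad\sigma_z=a(z)\mathbb C\varepsilon(u_z).\tag{2.2}
$$

With the von Mises stress $\sigma_e(\sigma)=\sqrt{3/2}\,|\operatorname{dev}\sigma|$, the quantity $\sigma_{PN}$ is
$$
N_p(z)=\sigma_y^{-1}\|\sigma_e(\sigma_z)\|_{L^p(\Omega)}\in[0,\infty].
$$
Set $Q(z)=\frac12\int_\Omega(\kappa_1\gamma|\nabla\varphi|^2+\kappa_2|\nabla\chi|^2)$. The cost without the stress term is
$$
j_0(z)=Q(z)+\frac{\kappa_1}{\gamma}\int_\Omega\mathcal W(\varphi)+\kappa_3\int_\Omega\varphi f\cdot u_z+\kappa_4\int_{\Gamma_g}g\cdot u_z .
$$
We consider the following problem.

$(\mathbf{CP}_p)$ Minimize $j(z)=j_0(z)+\kappa_5\,(N_p(z)-1)^2$ over $z\in\mathcal C_{ad}$.

**Remark 2.1.** This is problem (CP) of [4] with the penalty of [4, Remark 2.2]. That penalty is constant in space, and we have absorbed a factor $|\Omega|$ into $\kappa_5$.

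## 3 Main results

The following assumptions hold throughout.

**Hypothesis 3.1.**

- **(H1)** $\Omega_0$ and $\Omega_1$ are smooth open sets, possibly empty, whose closures are disjoint and contained in $\Omega$. Moreover $|\Omega_1|<m|\Omega|<|\Omega|-|\Omega_0|$.
- **(H2)** $\mathcal W\in C^2(\mathbb R)$ and $0<\gamma\le1$. The numbers $\mu$, $3\lambda+2\mu$, $\beta$, $\sigma_y$ and $\kappa_1,\dots,\kappa_5$ are positive.
- **(H3)** $f\in L^2(\Omega;\mathbb R^3)$ and $g\in L^2(\Gamma_g;\mathbb R^3)$.

For $2\le q<\infty$ we also consider a regularity property of the homogeneous body:

$(\mathbf R_q)$ The operator $A_1:W_D^{1,q}\to W_D^{-1,q}$ is an isomorphism.

By [12, Theorem 1.1], there is $q_0\in(2,3]$, depending on $\Omega,\Gamma_D,\mathbb C$, such that $(\mathbf R_q)$ holds for $2\le q\le q_0$. If $\Gamma_D$ is a union of components of $\partial\Omega$, as for a shell clamped on one face, the classical $L^q$ theory [1] gives $(\mathbf R_q)$ for every $q$. If $\Gamma_D$ and $\Gamma_g$ meet along smooth curves, it holds for $q<4$ [19]. Beyond $q_0$ we use $(\mathbf R_q)$ only as an explicit assumption.

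Write $\mathcal F(\sigma)=(\sigma_y^{-1}\|\sigma_e(\sigma)\|_{L^p}-1)^2$. This functional is differentiable on $L^p$ wherever $\sigma_e(\sigma)\not\equiv0$, with derivative $\mathcal F'(\sigma)\in L^{p'}$.

**Theorem 3.2.** *There is $c_*>0$, depending only on $\Omega,\Gamma_D,\mathbb C,\beta$, such that for $2\le p\le2+c_*\gamma$ the function $N_p$ is bounded on $\mathcal C_{ad}$ and $(\mathbf{CP}_p)$ has a minimizer.*

*Let $\bar z$ be a minimizer with $N_p(\bar z)>0$ and state $(\bar u,\bar\sigma)$. Then there is $U\in W_D^{1,p'}$ such that $\Sigma=\varepsilon(U)-\kappa_5\mathcal F'(\bar\sigma)$ satisfies*
$$
\int_\Omega a(\bar z)\mathbb C\Sigma:\varepsilon(v)=\kappa_3\int_\Omega\bar\varphi f\cdot v+\kappa_4\int_{\Gamma_g}g\cdot v\qquad\forall v\in W_D^{1,p},\tag{3.1}
$$
*and, for all $z\in\mathcal C_{ad}$,*
$$
Q'(\bar z)(z-\bar z)+\int_\Omega\Big(\frac{\kappa_1}\gamma\mathcal W'(\bar\varphi)+f\cdot(U+\kappa_3\bar u)\Big)(\varphi-\bar\varphi)
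-\int_\Omega\big(Da(\bar z)\cdot(z-\bar z)\big)\,\mathbb C\Sigma:\varepsilon(\bar u)\ge0.\tag{3.2}
$$

The next two theorems show that this range of exponents can be enlarged only by changing the constant.

**Theorem 3.3.** *There is $C_*>0$, depending only on $\mathbb C$, with the following property. If $p\ge2+C_*\gamma$, $f=0$ and $g\ne0$, then $\{z\in\mathcal C_{ad}:N_p(z)=\infty\}$ is a dense $G_\delta$ subset of $\mathcal C_{ad}$.*

**Theorem 3.4.** *Let $p\ge2+C_*\gamma$, $f=0$ and $0\ne g\in L^\infty(\Gamma_g;\mathbb R^3)$. Assume $(\mathbf R_q)$ for some $q\ge p$ with $q>3$.*

*(i) Let $z\in\mathcal C_{ad}$ be continuous. Then $N_p(z)<\infty$, and for every finite $t\ge N_p(z)$ there are continuous $z_n\in\mathcal C_{ad}$ with $z_n\to z$ in $H^1$ and $N_p(z_n)=t$. The lower semicontinuous envelope of $j$ at $z$ equals*
$$
j_0(z)+\kappa_5\big((N_p(z)-1)^+\big)^2 .\tag{3.3}
$$
*In particular, $z$ is not a local minimizer of $j$ if $N_p(z)<1$.*

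*(ii) There is $g_0>0$, depending on the remaining data (including $\gamma$), such that for $\|g\|_{L^\infty}\le g_0$ we have $\inf j=\min j_0$, and $(\mathbf{CP}_p)$ has no minimizer. Every minimizing sequence satisfies $\|\sigma_e(\sigma_{z_n})\|_{L^r}\to\infty$ for all $r\in(p,\infty]$.*

**Remark 3.5.** The integrand $F=\sigma_e^p$ is convex and $C^1$, so it is allowed in [4]. Under the assumptions of Theorem 3.3, the corresponding reduced cost is infinite on a dense set. The Fréchet differentiability on $(H^1\cap L^\infty)^2$ used in [4, Section 3] therefore requires a growth condition on $F$. The existence theorem of [4] for convex $F$ is not affected.

We first record a continuity property. Let $z_n\rightharpoonup z$ in $H^1$ with $z_n\in\mathcal C$. Then
$$
A_{a(z_n)}(u_{z_n}-u_z)=A_{a(z)-a(z_n)}u_z+(\varphi_n-\varphi)f.\tag{3.4}
$$
The right side tends to zero in $W_D^{-1,2}$ by dominated convergence. Hence $u_{z_n}\to u_z$ in $H^1$ and $\sigma_{z_n}\to\sigma_z$ in $L^2$. It follows that $j_0$ is continuous and weakly sequentially lower semicontinuous. Its sublevel sets are bounded, so it has a minimizer on $\mathcal C_{ad}$. By Fatou's lemma, $N_p$ is weakly sequentially lower semicontinuous.

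**Proof of Theorem 3.2.** On $[0,1]$, the function $\varphi^3+\gamma^2(1-\varphi)^3$ has maximum $1$. Its minimum is $\gamma^2/(1+\gamma)^2$, attained at $\gamma/(1+\gamma)$. Put $K=4\max\{\beta,\beta^{-1}\}\gamma^{-2}$. There is then a constant $\bar a$ such that $b=a(z)/\bar a$ takes values in $[K^{-1/2},K^{1/2}]$ for every design $z$.

Give symmetric matrices the scalar product $\mathbb CE:E'$, and let $\Pi$ be the orthogonal projection of $L^2$ onto $\varepsilon(H_D^1)$. The operator $S=2\Pi-\mathrm{Id}$ is an isometry of $L^2$, and it is bounded on $L^{q_0}$ by $(\mathbf R_{q_0})$. The Riesz–Thorin theorem gives
$$
\|S\|_{L^p\to L^p}\le1+C_0(p-2)\qquad(2\le p\le q_0).
$$
Choose $c_*$ so that $p\le2+c_*\gamma$ implies both $p\le q_0$ and $C_0(p-2)\le K^{-1/2}$.

Let $\ell\in W_D^{-1,p}$, and let $u\in H^1_D$ solve $A_bu=\ell$. Set
$$
e=\varepsilon(u),\qquad G=\varepsilon(A_1^{-1}\ell),\qquad w=(b+1)e,\qquad\xi=\frac{b-1}{b+1}.
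$$
Since $\Pi e=e$ and $\Pi(be)=G$, we have $Sw=2G-\xi w$. Applying $S$ gives
$$
w+S(\xi w)=2G.
$$
Now $|\xi|\le1-K^{-1/2}$, so $w\mapsto S(\xi w)$ has norm at most $1-K^{-1}$ on both $L^2$ and $L^p$. The Neumann series shows that $e\in L^p$, and $(\mathbf R_p)$ then gives $u\in W^{1,p}_D$. Thus $A_{a(z)}:W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism, with inverse bounded uniformly in $z$.

Since $p\le3$, the loads in (H3) belong to $W_D^{-1,p}$. Hence $N_p$ is bounded. The right side of (3.4) now tends to zero in $W_D^{-1,p}$, so $N_p$ is weakly sequentially continuous. The direct method gives a minimizer.

Finally, inversion of operators is smooth, so the state is differentiable in $W_D^{1,p}$ along the segment $\bar z+t(z-\bar z)$. With $\dot a=Da(\bar z)\cdot(z-\bar z)$, the derivatives at $t=0$ satisfy
$$
A_{a(\bar z)}\dot u=(\varphi-\bar\varphi)f-A_{\dot a}\bar u,\qquad
\dot\sigma=a(\bar z)\mathbb C\varepsilon(\dot u)+\dot a\,\mathbb C\varepsilon(\bar u).
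$$
By duality, (3.1) has a unique solution $U\in W_D^{1,p'}$. Test (3.1) with $\dot u$, and the equation for $\dot u$ with $U$. This identifies the left side of (3.2) with the derivative of $j$ along the segment, which is nonnegative. ∎

## 4 A stress concentrator

In this section $f=0$, and $c,C$ denote positive constants depending only on $\mathbb C$. Put
$$
\theta=\frac{3\gamma}{2(1+\gamma)}\le\min\Big\{\frac34,\frac32\gamma\Big\}.
$$
The second factor in (2.1) has positive derivative for $\gamma/(1+\gamma)<\varphi\le1$, and its values there cover $[\theta^2,1]$. So there is a smooth function $\Phi:[\theta,\theta^{-1}]\to[0,1]$ with
$$
a(\Phi(b),0)=\theta b/\beta.
$$

We work with the relative modulus $b=\beta a(z)/\theta$. The state equation becomes $A_bu=\ell$, where $\ell(v)$ depends only on the trace of $v$. We write $\|e\|_{b,D}^2=\int_Db\,\mathbb Ce:e$. Where $b=1$, the entries of $\varepsilon(u)$ are biharmonic and $\operatorname{div}u$ is harmonic. We use the resulting interior estimates freely.

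A ball $B_r(x)\subset\Omega$ is a *cell with strain $E$* if
$$
E=\varepsilon(u)(x)\ne0,\qquad b=1\ \text{ and }\ |\varepsilon(u)|\le2|E|\ \text{ on }B_r(x).
$$
A *profile* is a function $b_*\in C^\infty(\mathbb R^3;[\theta,\theta^{-1}])$ such that $b_*-1$ has compact support in $B_1$. To *insert* it in a cell $B_r(x)$ *at scale* $s$ means to replace $b$ by $b_*((\cdot-x)/s)$ on $B_s(x)$. We denote the new modulus by $b'$, and the new displacement under the same load by $u'$.

### 4.1 Two preliminary lemmas

The first estimate is independent of the contrast.

**Lemma 4.1.** *If a profile is inserted at scale $s\le r/2$ in a cell $B_r$ with strain $E$, then*
$$
\|\varepsilon(u')\|_{b',B_s}+\|\varepsilon(u'-u)\|_{b,\Omega\setminus B_s}\le C|E|s^{3/2}.
$$

**Proof.** Korn's inequality and a cutoff give a field $\tilde u$ that is a rigid motion on $B_s$, equals $u$ outside $B_{2s}$, and satisfies $\|\varepsilon(\tilde u)\|_{L^2(B_{2s})}\le C|E|s^{3/2}$.

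Put $w=u'-\tilde u$. Korn's inequality on the annulus and Sobolev extension give $\hat w\in H^1_D$ with $\hat w=w$ outside $B_s$ and
$$
\|\varepsilon(\hat w)\|_{L^2(B_{2s})}\le C\|\varepsilon(w)\|_{L^2(B_{2s}\setminus B_s)}.
$$
We have $\ell(w)=\ell(\hat w)$, and $\varepsilon(\tilde u)=0$ on $B_s$. Therefore
$$
\|\varepsilon(w)\|_{b',\Omega}^2=\ell(\hat w)-\langle A_b\tilde u,\hat w\rangle
=\int_{B_{2s}}\mathbb C\varepsilon(u-\tilde u):\varepsilon(\hat w)
\le C|E|s^{3/2}\|\varepsilon(w)\|_{b',\Omega}.
$$
The claim follows from $u'=w+\tilde u$. ∎

Fix once and for all a profile $b_0\not\equiv1$ with values in $[1,4/3]$. It turns any strain into a slightly larger one with a definite volumetric part.

**Lemma 4.2.** *There is $\delta\in(0,1/2)$, depending only on $\mathbb C$, with the following property. Insert $b_0$ at scale $\delta r$ in a cell of radius $r$ with strain $E$. Then the old cell contains a cell for $b'$, of radius $\delta^2r$, whose strain $E'$ satisfies*
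$$
|E'|\ge(1+\delta)|E|,\qquad|\operatorname{tr}E'|\ge\delta|E'|.
$$

**Proof.** Suppose that the claim fails for $\delta=1/n$ for every $n\ge3$, with all data except $\mathbb C$ allowed to depend on $n$. After rescaling, the cell is $B_n(0)$, the insertion scale is $1$, and $|E_n|=1$. Along a subsequence, $E_n\to E$.

Interior estimates give $|\nabla\varepsilon(u_n)|\le C/n$ on $B_{n/2}$, so $\varepsilon(u_n)\to E$ locally uniformly. Lemma 4.1 gives $\|\varepsilon(u_n'-u_n)\|_{L^2(B_n)}\le C$. By Korn's inequality, a subsequence of $\varepsilon(u_n')$ converges weakly in $L^2_{loc}$ to $E+\varepsilon(w)$, where $w\in L^6(\mathbb R^3)$, $\nabla w\in L^2(\mathbb R^3)$ and
$$
\operatorname{div}(\mathbb C\varepsilon(w)+T)=0,\qquad T=(b_0-1)\,\mathbb C(E+\varepsilon(w)).\tag{4.1}
$$
The convergence is locally uniform in $\{|y|>1\}$. It suffices to find $y_0$ with $|y_0|>1$ and
$$
|E+\varepsilon(w)(y_0)|>1,\qquad\operatorname{tr}E+\operatorname{div}w(y_0)\ne0.\tag{4.2}
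$$
Indeed, for large $n$ the ball $B_{1/n}(y_0)$ is then a cell with the required properties, which is a contradiction.

Let $P=\int T$. Testing (4.1) with $w$ gives
$$
P:E=\int(b_0-1)\,\mathbb C(E+\varepsilon(w)):(E+\varepsilon(w))+\int\mathbb C\varepsilon(w):\varepsilon(w)>0.\tag{4.3}
$$
The field $\varepsilon(w)$ does not vanish identically outside $B_1$. Otherwise $w$ would have compact support, and testing (4.1) with $y\mapsto Ey$ would give $P:E=0$.

By Kelvin's fundamental solution, $\varepsilon(w)=O(|y|^{-3})$. For $|y|>1$, the spherical means of its entries are radial biharmonic functions, that is, combinations of $|y|^{-1},1,|y|,|y|^2$. They therefore vanish. So the spherical mean of $|E+\varepsilon(w)|^2$ equals $1$ plus that of $|\varepsilon(w)|^2$. The first condition in (4.2) thus holds on a nonempty open set.

The function $\operatorname{tr}E+\operatorname{div}w$ is harmonic for $|y|>1$. It remains to show that it is not identically zero there. This is clear if $\operatorname{tr}E\ne0$. If $\operatorname{tr}E=0$, then $P$ is not a multiple of $I$, by (4.3). Since $-(\lambda+2\mu)\Delta\operatorname{div}w=\operatorname{div}\operatorname{div}T$, we have
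$$
4\pi(\lambda+2\mu)\operatorname{div}w=\frac{3Py\cdot y-|y|^2\operatorname{tr}P}{|y|^5}+O(|y|^{-4}),
$$
and the leading term is not identically zero. ∎

### 4.2 A shell of rods

We now transfer a fixed fraction of the elastic energy of a ball to an exponentially smaller ball. With $\nu=y/|y|$, consider the De Giorgi-type fields
$$
v=|y|^{-1/2}\nu,\qquad\tau=|y|^{-3/2}(I+3\nu\otimes\nu).
$$
For $y\ne0$ they satisfy
$$
\varepsilon(v)=|y|^{-3/2}\big(I-\tfrac32\nu\otimes\nu\big),\qquad\operatorname{div}\tau=0.
$$
The next lemma provides a material that is soft for the displacement $v$ and stiff for the stress $\tau$.

**Lemma 4.3.** *Let $L>0$, $\rho=e^{-L}$ and $D=\{\rho<|y|<1\}$. There are a profile $b_1$ with $b_1-1\in C_c^\infty(D)$ and a field $\tilde v\in v+C_c^\infty(D;\mathbb R^3)$ such that*
$$
\|\varepsilon(\tilde v)\|_{b_1,D}\le C\sqrt{\theta L},\qquad
\Big|\int_D\tau:\varepsilon(\phi)\Big|\le C\sqrt{\theta L}\,\|\varepsilon(\phi)\|_{b_1,D}\quad\forall\phi\in H^1(D;\mathbb R^3).
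$$

**Proof.** *Step 1: periodic rods.* Fix a unit vector $\nu$ and put $E_\nu=I-\frac32\nu\otimes\nu$. Let $m_1,m_2,m_3$ be unit vectors orthogonal to $\nu$, at mutual angles $2\pi/3$. The vectors $t_k=\sqrt2\,\nu+m_k$ form a basis, and
$$
E_\nu t_k\cdot t_k=0,\qquad\frac23\sum_{k=1}^3t_k\otimes t_k=I+3\nu\otimes\nu.\tag{4.4}
$$
In coordinates relative to this basis, take the lines
$$
(\mathbb R,0,\tfrac12),\qquad(\tfrac12,\mathbb R,0),\qquad(0,\tfrac12,\mathbb R)
$$
and their translates by $\mathbb Z^3$. The distances between distinct lines of this family are bounded below.

The skew matrix $Z_k=(t_k\otimes E_\nu t_k-E_\nu t_k\otimes t_k)/|t_k|^2$ satisfies $(E_\nu+Z_k)t_k=0$, by (4.4). Near a line with direction $t_k$ through a point $y_*$, set
$$
w(y)=-(E_\nu+Z_k)(y-y_*).
$$
This does not depend on the choice of $y_*$ on the line. Cutting off in the distance to the lines gives a smooth periodic $w$ with $E_\nu+\varepsilon(w)=0$ on a tube around each line.

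Choose a smooth periodic $\psi$ with values in $[0,1]$, supported in these tubes and equal to $1$ on thinner tubes. For each $k$, choose a smooth periodic function $d_k$ of mean $1$, constant along $t_k$ and supported in the thinner tubes of that direction. Put $\tau^\#=\frac23\sum_kd_k\,t_k\otimes t_k$. Then
$$
E_\nu+\varepsilon(w)=0\ \text{ where }\psi\ne0,\qquad\psi=1\ \text{ where }\tau^\#\ne0.\tag{4.5}
$$
Moreover $\operatorname{div}\tau^\#=0$, and $\tau^\#$ has mean $I+3\nu\otimes\nu$. We obtain these fields for all $\nu$ by rotating a single choice, so their bounds are absolute constants.

*Step 2: patching.* Let $\eta>0$. Choose finitely many disjoint balls $D_i\Subset D$, with centres $y_i$ and radii less than $\eta$. Choose them, and cutoffs $\zeta_i\in C_c^\infty(D_i;[0,1])$, so that $G=\bigcup_i\operatorname{int}\{\zeta_i=1\}$ satisfies $|D\setminus G|<\eta$.

Let $\psi_i,w_i,\tau_i$ be the fields $\psi$, $|y_i|^{-3/2}w$, $|y_i|^{-3/2}\tau^\#$ for $\nu=y_i/|y_i|$. For $h>0$ define
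$$
b_1=\theta^{\sum_i\zeta_i(y)(1-2\psi_i(y/h))},\qquad
\tilde v=v+h\sum_i\zeta_i\,w_i(y/h),\qquad
\tilde\tau=\sum_i\zeta_i\,\tau_i(y/h).
$$
Below, $o(1)$ refers to letting first $h\to0$ and then $\eta\to0$, with $\theta$ and $L$ fixed.

On $G\cap D_i$, the strain $\varepsilon(\tilde v)$ differs uniformly by $o(1)$ from $\varepsilon(v)(y_i)+\varepsilon(w_i)(y/h)$. By (4.5), the latter field vanishes unless $b_1=\theta$. Likewise, $\tilde\tau$ vanishes there unless $b_1=\theta^{-1}$. Both fields are bounded by $C|y_i|^{-3/2}$.

On $D\setminus G$, both $\varepsilon(\tilde v)$ and $\tilde\tau$ are bounded by $C\rho^{-3/2}$ for small $h$. Since $\sum_i|y_i|^{-3}|D_i|=4\pi L+o(1)$, we obtain
$$
\|\varepsilon(\tilde v)\|^2_{b_1,D}+\int_Db_1^{-1}|\tilde\tau|^2\le C\theta L+o(1).\tag{4.6}
$$

Each $\tau_i$ is divergence free. Integration by parts therefore gives
$$
\int_D(\tilde\tau-\tau):\varepsilon(\phi)=\int_D\Big(\sum_i\zeta_i\tau(y_i)-\tau\Big):\varepsilon(\phi)-\sum_i\int_D\big[(\tau_i(y/h)-\tau(y_i))\nabla\zeta_i\big]\cdot\phi.
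$$
The factor multiplying $\varepsilon(\phi)$ on the right is $o(1)$ in $L^2$. The fields in square brackets tend to zero weakly in $L^2$ as $h\to0$, and hence strongly in $H^1(D)^*$. So the whole expression is at most $o(1)\|\phi\|_{H^1(D)}$ in absolute value.

The left side is unchanged when a rigid motion is subtracted from $\phi$. By Korn's inequality and $b_1\ge\theta$, it is therefore at most $o(1)\|\varepsilon(\phi)\|_{b_1,D}$. Together with (4.6) and the Cauchy–Schwarz inequality, this proves the lemma for suitable $\eta$ and $h$. ∎

**Lemma 4.4.** *There are $c_1,c_2\in(0,1/2)$, depending only on $\mathbb C$, with the following property. Let $b_1$ be the profile of Lemma 4.3 for $L=c_1/\theta$, so that $\rho=e^{-c_1/\theta}$. Insert it at scale $c_1r$ in a cell of radius $r$ whose strain satisfies $|\operatorname{tr}E|\ge\delta|E|$. Then the concentric ball of radius $c_2\rho r$ is a cell for $b'$, and its strain satisfies*
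$$
|E'|\ge c_2\,\rho^{-3/2}|E|.
$$

**Proof.** Normalize so that $|E|=1$, the insertion scale is $1$, and the cell is $B_R(0)$ with $R=1/c_1$. The average of $O^Tu'(Oy)$ over $O\in SO(3)$ is a radial field. It solves the homogeneous Lamé system for $|y|<\rho$ and for $1<|y|<R$. It therefore equals
$$
\alpha_0\,y\quad\text{for }|y|\le\rho,\qquad(\alpha_1|y|+\alpha_2|y|^{-2})\,\nu\quad\text{for }1\le|y|<R.
$$
Here $3\alpha_0=\operatorname{tr}E'$, where $E'=\varepsilon(u')(0)$.

Put $k=3\lambda+2\mu$ and $X=\rho^{3/2}\alpha_0$. The mean normal stress is $k\alpha_0$ on $|y|=\rho$, and $k\alpha_1-4\mu\alpha_2$ on $|y|=1$. Integration by parts on $D$ gives
$$
\int_Db_1\mathbb C\varepsilon(u'):\varepsilon(\tilde v)=4\pi\big(k(\alpha_1-X)-4\mu\alpha_2\big),\qquad
\int_D\tau:\varepsilon(u')=16\pi\,(\alpha_1-X+\alpha_2).
$$
By Lemmas 4.1 and 4.3, both integrals are at most $C\sqrt{c_1}$ in absolute value. Eliminating $\alpha_2$ yields
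$$
|\alpha_1-X|\le C\sqrt{c_1}.
$$

Since $\operatorname{div}u$ is harmonic in $B_R$, the mean of $\operatorname{div}(u'-u)$ over $B_R\setminus B_1$ is $3\alpha_1-\operatorname{tr}E$. By Lemma 4.1, its absolute value is at most $CR^{-3/2}$. Consequently
$$
|\rho^{3/2}\operatorname{tr}E'-\operatorname{tr}E|\le C\sqrt{c_1}.
$$
Fix $c_1$ so that the right side is at most $\delta/2$. Then $|E'|\ge c\rho^{-3/2}$.

Lemma 4.1 also gives $\|\varepsilon(u')\|_{L^2(B_\rho)}\le C$. Hence $|\nabla\varepsilon(u')|\le C\rho^{-5/2}$ on $B_{\rho/2}$, and $B_{c\rho}$ is a cell for small $c$. ∎

### 4.3 Iteration

**Proposition 4.5.** *There is $C_*$, depending only on $\mathbb C$, with the following property. Let $p\ge2+C_*\gamma$, $f=0$, $g\ne0$, $z\in\mathcal C_{ad}$ and $\eta>0$. Then there are $z_n\in\mathcal C_{ad}$ with*
$$
\|z_n-z\|_{H^1}\le\eta,\qquad N_p(z_n)\to\infty.
$$
*If $z$ is continuous, so are the $z_n$.*

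**Proof.** *Step 1: one round.* Define $\Lambda>0$ and $p_1>2$ by
$$
c_2^6\delta^6e^{3c_1\Lambda/2}=2,\qquad(1+\delta)^{p_1}\delta^6=2.
$$
If $\Lambda\theta\le1$, put $p_0=2+\Lambda\theta\le3$, and let a *round* consist of applying Lemma 4.2 and then Lemma 4.4. A round multiplies the quantity $|E|^{p_0}r^3$ attached to the current cell by at least
$$
(c_2\rho^{-3/2})^{p_0}(c_2\rho\delta^2)^3\ge c_2^6\delta^6\rho^{-3(p_0-2)/2}=2.
$$
If $\Lambda\theta>1$, put $p_0=p_1$, and let a round consist of Lemma 4.2 alone. Again $|E|^{p_0}r^3$ at least doubles. In both cases $p_0\le2+C_*\gamma\le p$, where $C_*=\frac32p_1\Lambda$.

*Step 2: a first cell.* By (H1), $\mathcal C$ contains smooth designs with volume above $m|\Omega|$ and smooth designs with volume below it. Convex combinations with $z$ give designs $z^\pm\in\mathcal C$ within $\eta/4$ of $z$, whose volumes lie strictly on either side of $m|\Omega|$.

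Take $x_0\in\Gamma_g$ in the support of $g$. Let $\zeta$ be a cutoff equal to $1$ on $B_s(x_0)$ and supported in $B_{2s}(x_0)$, with $\int|\nabla\zeta|^2\le Cs$. For small $s$, the designs
$$
(1-\zeta)z^\pm+\zeta\,(\Phi(1),0)
$$
belong to $\mathcal C$, and they tend to $z^\pm$ in $H^1$ as $s\to0$. Fix a small $s$, with $B_s(x_0)\cap\Gamma_D=\emptyset$.

The segment between these two designs contains designs $z^\omega$ of volume $m|\Omega|-\omega$ for all small $|\omega|$. They depend affinely on $\omega$, lie within $\eta/2$ of $z$, and equal $(\Phi(1),0)$ on $\Omega\cap B_s(x_0)$.

The strain of $z^0$ is nonzero at some $x_1\in\Omega\cap B_s(x_0)$, since otherwise (2.2) would force $g=0$ near $x_0$. By (3.4) and interior estimates, there are $r_0\in(0,1)$ and $\omega_0,e_0>0$ with the following property. Whenever $r\le r_0$ and $|\omega|\le\omega_0$, the ball $B_r(x_1)$ is a cell for $z^\omega$, with strain of norm at least $e_0$.

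*Step 3: the volume constraint.* Starting from this cell, perform $n$ rounds, and let $b$ be the resulting modulus. Define $z_n^\omega=(\Phi(b),0)$ on $B_r(x_1)$, and $z_n^\omega=z^\omega$ elsewhere. Then $z_n^\omega\in\mathcal C$, and $z_n^\omega-z^\omega$ is smooth with compact support in $B_r(x_1)$.

Inserting $b_i$ at scale $t$ in a cell changes $\int\varphi$ and $\int|\nabla\varphi|^2$, respectively, by
$$
t^3\int_{B_1}(\Phi(b_i)-\Phi(1))\qquad\text{and}\qquad t\int_{B_1}|\nabla\Phi(b_i)|^2 .
$$
The centres of the insertions depend on $\omega$, but the scales do not. They are $r$ times a fixed, geometrically decaying sequence. So the total change of volume is $V_nr^3$, with $V_n$ independent of $\omega$ and $r$. Moreover
$$
|V_n|\le C_\gamma,\qquad\|z_n^\omega-z^\omega\|_{H^1}^2\le C_\gamma r,
$$
where $C_\gamma$ depends only on $\gamma$ and $\mathbb C$.

Fix $r\le r_0$ with $C_\gamma r^3\le\omega_0$ and $C_\gamma r\le\eta^2/4$. Put $z_n=z_n^\omega$ with $\omega=V_nr^3$. Then $z_n\in\mathcal C_{ad}$ and $\|z_n-z\|_{H^1}\le\eta$. If $z$ is continuous, so is $z_n$.

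*Step 4: the stress.* The last cell of $z_n$, with radius $r_n$ and strain $E_n$, satisfies
$$
|E_n|^{p_0}r_n^3\ge2^ne_0^{p_0}r^3.
$$
On this cell $\sigma_{z_n}=(\theta/\beta)\mathbb C\varepsilon(u_{z_n})$. Interior estimates therefore give $\|\sigma_{z_n}\|_{L^{p_0}}\to\infty$, and hence $\|\sigma_{z_n}\|_{L^p}\to\infty$.

For a divergence-free $\sigma$ we have $\nabla\operatorname{tr}\sigma=-3\operatorname{div}\operatorname{dev}\sigma$. Nečas's inequality bounds the $L^p$ norm of a function of mean zero by the $W^{-1,p}$ norm of its gradient. It gives
$$
\|\sigma\|_{L^p}\le C_{p,\Omega}\big(\|\operatorname{dev}\sigma\|_{L^p}+\|\sigma\|_{L^2}\big).
$$
The stresses $\sigma_{z_n}$ are bounded in $L^2$. Therefore $N_p(z_n)\to\infty$. ∎

**Proof of Theorem 3.3.** For each $k\in\mathbb N$, the set $\{N_p>k\}$ is open by lower semicontinuity and dense by Proposition 4.5. The space $\mathcal C_{ad}$ is complete, so Baire's theorem applies. ∎

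## 5 Nonexistence of optimal designs

In this section the assumptions of Theorem 3.4 are in force. Constants may now depend on all data except $g$.

### 5.1 Continuous designs

**Lemma 5.1.** *The map $z\mapsto u_z$ is continuous from $C(\overline\Omega;\mathcal T)$ to $W_D^{1,q}$. On each compact subset of $C(\overline\Omega;\mathcal T)$ it satisfies $\|u_z\|_{W^{1,q}}\le C\|g\|_{L^\infty}$.*

**Proof.** Let $a\in C(\overline\Omega)$ be positive. Choose a smooth positive $a_0$ so close to $a$ that $A_{a/a_0}:W_D^{1,q}\to W_D^{-1,q}$ is an isomorphism. This is possible by $(\mathbf R_q)$.

The operator $u\mapsto A_a(u/a_0)$ differs from $A_{a/a_0}$ by a term containing no derivatives of $u$, which is compact. So $A_a$ is Fredholm of index zero. It is injective by Korn's inequality, and hence invertible. Both assertions follow from the continuity of $a\mapsto A_a^{-1}$. ∎

**Proof of Theorem 3.4(i).** By Lemma 5.1, $N_p$ is finite and continuous on $C(\overline\Omega;\mathcal T)$. Given $\eta>0$, Proposition 4.5 provides a continuous $z'\in\mathcal C_{ad}$ with $\|z'-z\|_{H^1}\le\eta$ and $N_p(z')>t$. The segment from $z$ to $z'$ lies in $\mathcal C_{ad}$. By the intermediate value theorem, it contains a design with $N_p=t$.

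The functional (3.3) is lower semicontinuous and does not exceed $j$. Taking $t=\max\{1,N_p(z)\}$ gives a sequence $z_n\to z$ along which $j$ tends to (3.3). This identifies the envelope at $z$. If $N_p(z)<1$, its value is strictly less than $j(z)$. ∎

### 5.2 Regularity of the minimizers of $j_0$

To apply part (i), we need the minimizers of $j_0$ to be continuous. Put $\alpha=1-3/q\in(0,1)$.

**Lemma 5.2.** *For each $H>0$ there is $L_H$ with the following property. If $\|h\|_{L^{q/2}(\Omega;\mathbb R^2)}\le H$ and $z$ minimizes $Q(z)-\int h\cdot z$ over $\mathcal C_{ad}$, then $[z]_{C^{0,\alpha}(\overline\Omega)}\le L_H$.*

**Proof.** Constants in this proof depend on $H$. Comparison with a fixed design gives $Q(z)\le C$.

The minimum value is a convex function of the prescribed volume. By (H1), it is bounded in absolute value by $C$ on a fixed neighbourhood of $m|\Omega|$. It therefore has a subgradient $\xi$ at $m|\Omega|$ with $|\xi|\le C$. After replacing $h$ by $h+(\xi,0)$, we may assume that $z$ minimizes over all of $\mathcal C$.

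Let $x\in\overline\Omega$ and $U_r=\Omega\cap B_r(x)$. We take $r$ below a fixed small bound, so that $B_r(x)$ meets at most one of $\partial\Omega,\partial\Omega_0,\partial\Omega_1$. Let $\varphi'$ and $\chi'$ minimize the Dirichlet integral subject to
$$
\varphi'=\varphi\ \text{ on }(\Omega\setminus U_r)\cup\Omega_0\cup\Omega_1,\qquad
\chi'=\chi\ \text{ on }(\Omega\setminus U_r)\cup\Omega_0 .
$$
By truncation, both take values in $[0,1]$. The function $(\chi'-\varphi')^+$ is then an admissible variation for both problems. Subtracting the two Euler equations shows that it vanishes. Hence $z'=(\varphi',\chi')\in\mathcal C$.

Orthogonality, minimality and Hölder's inequality give
$$
Q(z-z')=Q(z)-Q(z')\le C\int_{U_r}|h|\le Cr^{1+2\alpha}.
$$
Where it is not prescribed, each component of $z'$ is harmonic in $U_r$. It has zero normal derivative on $\partial\Omega$, and constant values on those $\Omega_i$ where it is prescribed. Interior and boundary gradient estimates give
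$$
\sup_{U_{r/2}}|\nabla z'|^2\le Cr^{-3}\int_{U_r}|\nabla z'|^2.
$$
Thus, for $0<t\le r$,
$$
\int_{U_t}|\nabla z|^2\le C\Big(\frac tr\Big)^3\int_{U_r}|\nabla z|^2+Cr^{1+2\alpha}.
$$
The standard iteration lemma [11, Chapter III, Lemma 2.1] yields $\int_{U_t}|\nabla z|^2\le Ct^{1+2\alpha}$. Morrey's Dirichlet growth theorem completes the proof. ∎

**Proposition 5.3.** *If $\|g\|_{L^\infty}$ is small enough, every minimizer $z_*$ of $j_0$ on $\mathcal C_{ad}$ is continuous and satisfies $\|\sigma_{z_*}\|_{L^q}\le C\|g\|_{L^\infty}$.*

**Proof.** We construct a Hölder continuous design by a fixed point argument and then show that it equals $z_*$. No constant below depends on $z_*$.

Put $M=1+\frac{\kappa_1}\gamma\max_{[0,1]}|\mathcal W''|$. For $y=(y_1,y_2)\in C(\overline\Omega;\mathcal T)$, set
$$
e_y=\mathbb C\varepsilon(u_y):\varepsilon(u_y),\qquad
h_y=\kappa_4e_y\,Da(y)-\Big(\frac{\kappa_1}\gamma\mathcal W'(y_1),0\Big).
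$$
Let $\Psi(y)$ be the unique minimizer over $\mathcal C_{ad}$ of
$$
z\mapsto Q(z)+M\|z-z_*\|_{L^2}^2-\int_\Omega h_y\cdot z.\tag{5.1}
$$
It also minimizes $Q(z)-\int\tilde h\cdot z$ with $\tilde h=h_y-2M(\Psi(y)-z_*)$, because it satisfies the variational inequality of that convex problem. Since $\mathcal T$ is bounded,
$$
\|\tilde h\|_{L^{q/2}}\le H_0+C\|e_y\|_{L^{q/2}}
$$
for a constant $H_0$ independent of $y$ and $g$.

Consider the compact convex set
$$
\mathcal X=\{y\in C(\overline\Omega;\mathcal T):[y]_{C^{0,\alpha}}\le L_{H_0+1}\}.
$$
By Lemma 5.1, $\|e_y\|_{L^{q/2}}\le C\|g\|_{L^\infty}^2$ on $\mathcal X$. For small $g$, Lemma 5.2 therefore gives $\Psi(\mathcal X)\subset\mathcal X$.

Lemma 5.1 and the strong convexity of (5.1) show that $\Psi$ is continuous with values in $H^1$. By compactness of $\mathcal X$, it is also continuous in the uniform norm. Schauder's theorem gives a fixed point $y\in\mathcal X\cap\mathcal C_{ad}$.

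Put $d=z_*-y=(d_1,d_2)$. The variational inequality for (5.1) and Taylor's formula give
$$
Q(z_*)-Q(y)\ge\int h_y\cdot d+Q(d)+2M\|d\|_{L^2}^2,
$$
$$
\frac{\kappa_1}\gamma\int\big(\mathcal W(\varphi_*)-\mathcal W(y_1)\big)\ge\frac{\kappa_1}\gamma\int\mathcal W'(y_1)\,d_1-M\|d\|_{L^2}^2.
$$
The compliance $\int_{\Gamma_g}g\cdot u_{z_*}$ is the maximum over $v\in H^1_D$ of $2\int_{\Gamma_g}g\cdot v-\langle A_{a(z_*)}v,v\rangle$. Choosing $v=u_y$ gives
$$
\int_{\Gamma_g}g\cdot(u_{z_*}-u_y)\ge-\int(a(z_*)-a(y))\,e_y
\ge-\int e_y\,Da(y)\cdot d-C\|e_y\|_{L^{3/2}}\|d\|_{L^6}^2 .
$$
Multiply the last inequality by $\kappa_4$ and add the previous two. The terms linear in $d$ cancel, and we find
$$
0\ge j_0(z_*)-j_0(y)\ge Q(d)+M\|d\|_{L^2}^2-C\|g\|_{L^\infty}^2\|d\|_{H^1}^2.
$$
For small $g$ this forces $d=0$. Hence $z_*\in\mathcal X$, and Lemma 5.1 gives the stress bound. ∎

**Proof of Theorem 3.4(ii).** By Proposition 5.3, we can choose $g_0$ so that every minimizer of $j_0$ is continuous and has $N_p\le1/2$. Applying part (i) to one of them with $t=1$ gives $\inf j\le\min j_0$. The opposite inequality holds because $j\ge j_0$.

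A minimizer of $j$ would therefore minimize $j_0$ and have $N_p=1$. This is impossible.

Now let $(z_n)$ be a minimizing sequence. Then $j_0(z_n)\to\min j_0$ and $N_p(z_n)\to1$. Suppose that $\sigma_e(\sigma_{z_n})$ is bounded in $L^r$ along a subsequence, for some $r>p$. A further subsequence of $(z_n)$ converges weakly to a minimizer $z_*$ of $j_0$, and $\sigma_{z_n}\to\sigma_{z_*}$ in $L^2$. Interpolation between $L^2$ and $L^r$ gives $N_p(z_n)\to N_p(z_*)\le1/2$, a contradiction. ∎

## 6 Conclusions

In three dimensions and for an isotropic base material, the existence theorem of [4] extends to the two-sided $p$-norm penalty when $2\le p\le2+c_*\gamma$. It does not extend to any $p\ge2+C_*\gamma$, as a smooth shell under a small traction shows. In that example the penalty, which is meant to limit the stress, drives the peak stress to infinity along every minimizing sequence.

The one-sided cost (3.3) avoids this loss of existence. It is weakly lower semicontinuous, so it has a minimizer for every $p$ for which it is not identically infinite. It is still subject to Theorem 3.3.

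Several questions remain open. We have not computed $c_*$ and $C_*$, so the results determine the order of the admissible range of $p-2$ and do not decide a particular numerical pair $(p,\gamma)$. Smallness of the traction is used only to control the minimizers of $j_0$, and we do not know whether it can be replaced by a large yield stress. Finally, the construction relies on an inclusion of size $s$ having Dirichlet energy $O(s)$, so it gives no information about planar problems.
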